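# The Cost of Computing the Multivariate Least Trimmed Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case time needed to minimize the multivariate least trimmed squares criterion for $n$ observations with $p$ carriers and $q$ responses. The dimensions are fixed and $D=pq+q(q+1)/2\ge3$. Our lower bounds assume Weak SETH, the hypothesis that exhaustive search cannot be improved exponentially for satisfiability with clauses of unrestricted width. We show that no deterministic algorithm then finds the minimum for a fixed trimming fraction in time $O(n^{D-1-\varepsilon})$, or the minima for all admissible subset sizes in time $O(n^{D-\varepsilon})$. This holds even for small integer data and relative error $n^{-2}$. Without intercept we solve the second problem in $O(n^D\log n)$ operations, so under the hypothesis its exponent is exactly $D$. With an added intercept the lower bounds persist and our upper exponent is $D+q$. In particular, the exponent of the $q$-variate minimum covariance determinant then lies between $q(q+1)/2-1$ and $q(q+3)/2$.

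*Keywords:* Multivariate Regression, Least Trimmed Squares, Minimum Covariance Determinant Estimator, Exact Algorithm, Conditional Lower Bound.

## 1 Introduction

In multivariate regression, responses $y_i\in\mathbb R^q$ are related to carriers $x_i\in\mathbb R^p$ by
$$y_i=\mathcal B^tx_i+\varepsilon_i,\qquad i=1,\dots,n,$$
possibly with an intercept, which we do not count among the $p$ carriers. The multivariate least trimmed squares (MLTS) estimator of Agulló, Croux and Van Aelst (2002) is the least squares fit to the $h$ observations whose residual covariance matrix has the smallest determinant. For $q=1$ it is the least trimmed squares (LTS) estimator. For $p=0$ with intercept it is the minimum covariance determinant (MCD) estimator (Rousseeuw 1984).

Following Rousseeuw and Van Driessen (1999), Agulló et al. compute their estimator by concentration steps, started from subsets of about $p+q$ observations. The method is fast but has no guarantee of reaching the minimum. We ask what such a guarantee must cost. The data live in $\mathbb R^{p+q}$, so one might hope for a running time near $n^{p+q}$. We give evidence that the exponent is governed instead by
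$$D=pq+\frac{q(q+1)}2, \tag{1.1}$$
the number of entries of $\mathcal B$ plus the number of free entries of the error scatter matrix.

Bernholt and Fischer (2004) computed the MCD by inspecting $O(n^{q(q+3)/2})$ subsets and proved NP-hardness when the dimension is part of the input. Bernholt (2005) proved hardness for other robust estimators. Erickson et al. (2006) and Mount et al. (2014) gave lower bounds in fixed dimension for least median of squares and LTS, under a conjecture on detecting affine degeneracy. These bounds, like all published ones that we know for such estimators, have exponents at most linear in the dimension. Ours is quadratic. Without intercept it is sharp when all values of $h$ are requested, and within one of sharp for a single $h$.

The assumption needs some care. The Exponential Time Hypothesis and its strong form for clauses of bounded width (SETH) were refuted in 2026; see MIT Hardness Group et al. (2026). We therefore reduce from satisfiability with no restriction on the width or number of clauses. Kundu et al. (2026) list the corresponding hypothesis, Weak SETH, among those not ruled out by these algorithms.

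Several of our tools have precedents. Froese et al. (2025) encode constraints by sums of piecewise linear functions of linear forms. Williams (2018) and Chen (2020) use Chinese remaindering to prove geometric lower bounds. Storing information in residues of algebraic integers comes from the codes of Lenstra (1986) and Guruswami (2003). Saha et al. (2026) sharpened Chen's results with techniques from the disproof of the unit distance conjecture. The difficulty specific to MLTS is that points in only $p+q$ dimensions must control $D$ parameters, through a determinant and through distances that are nonlinear in those parameters.

Section 2 defines the computational problems and gives a penalized formulation. Section 3 states the lower bound and Section 4 gives an exact algorithm. Section 5 constructs the hard datasets, and Section 6 shows how they encode a Boolean formula. Section 7 concludes, and the proofs are collected in the Appendix.

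## 2 Definitions and properties

Fix $p\ge0$ and $q\ge1$, and put $d=p+q$. Let $Z$ be a dataset of $n$ points $z_i=(x_i,y_i)\in\mathbb R^d$, with repetitions allowed. For $H\subset\{1,\dots,n\}$ define
$$\Phi(H)=\min_{\mathcal B}\det\sum_{i\in H}(y_i-\mathcal B^tx_i)(y_i-\mathcal B^tx_i)^t,\qquad \Phi_h=\min_{\#H=h}\Phi(H). \tag{2.1}$$
The minimal MLTS determinant is $h^{-q}\Phi_h$. We write $\Phi^+(H)$ and $\Phi_h^+$ when an intercept is fitted, that is, when $x_i$ is replaced by $(1,x_i)$.

The data are in *general position for $h$* if no $h$ of the points lie on an affine hyperplane. In that case, for $\#H\ge h$,
$$\Phi(H)=\det\Big(\sum_{i\in H}z_iz_i^t\Big)\Big/\det\Big(\sum_{i\in H}x_ix_i^t\Big), \tag{2.2}$$
and similarly for $\Phi^+$. An empty determinant equals one.

**Definition 1.** *Fix rational numbers $0<\gamma<1$ and $\gamma'$.*

- *The single-coverage problem is to compute $\Phi_h$ for $h=\lfloor\gamma n+\gamma'\rfloor$, given integer data in general position for $h$.*
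- *The all-coverage problem is to compute $\Phi_{h_0},\dots,\Phi_n$, given $h_0$ and integer data in general position for $h_0$.*

*The problems with intercept ask for $\Phi^+_h$ instead.*

The first problem includes both choices of $h$ recommended by Agulló et al. An algorithm that returns an optimal subset, or its residual covariance matrix, solves it. The second problem arises when the fit is followed as $h$ varies, as in Hofmann et al. (2010) for LTS.

For $\theta=(\mathcal B,\Gamma)$ with $\Gamma$ positive definite of size $q$, the squared residual distance of $z=(x,y)$ is
$$u(z,\theta)=(y-\mathcal B^tx)^t\,\Gamma\,(y-\mathcal B^tx).$$
Thus $\theta$ ranges over an open subset of $\mathbb R^D$. For $\lambda>0$ put
$$J(\theta)=\sum_{i=1}^n\min\{u(z_i,\theta),1\}+\lambda(\det\Gamma)^{-1/2},\qquad J^*=\inf_\theta J(\theta). \tag{2.3}$$
The next lemma is a penalized version of Proposition 2 of Agulló et al. (2002).

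**Lemma 1.** *For every dataset,*
$$J^*=\min_{0\le h\le n}\Big\{n-h+(q+2)\big(\lambda^2\Phi_h/4\big)^{1/(q+2)}\Big\}. \tag{2.4}$$

The following device lets us treat the models with and without intercept together.

**Lemma 2.** *There is a constant $C_q$ with the following property. Let $\tilde Z$ consist of $Z$, its reflection $-Z$, and $L\ge C_qJ^*$ copies of the origin. Then the infimum of (2.3) for $\tilde Z$, with $2\lambda$ in place of $\lambda$, equals $2J^*$, whether or not an intercept is fitted.*

## 3 Lower bound

Let $\varphi$ denote a Boolean formula in conjunctive normal form (CNF) with $v$ variables and length $|\varphi|$. All algorithms in this paper are deterministic.

**Hypothesis (Weak SETH).** *For no $\varepsilon>0$ can satisfiability of arbitrary CNF formulas be decided in time $2^{(1-\varepsilon)v}|\varphi|^{O(1)}$.*

Our main result is a reduction, and does not itself depend on the hypothesis.

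**Theorem 1.** *There is a constant $C=C(p,q)$ for which the following holds. Let $a\ge2$, and consider integer data with entries at most $n^C$ in absolute value. Suppose that, with or without intercept and up to a factor $1+n^{-2}$, one can solve either the all-coverage problem in time $O(n^a)$ or the single-coverage problem in time $O(n^{a-1})$. Then, for every $\varepsilon>0$, satisfiability of arbitrary CNF formulas can be decided in time*
$$2^{(a/D+\varepsilon)v}\,|\varphi|^{O(1)}.$$

Taking $a$ slightly below $D$ gives the lower bounds.

**Corollary 1.** *Assume Weak SETH, and let $D\ge3$ and $\varepsilon>0$. With or without intercept, the all-coverage problem has no $O(n^{D-\varepsilon})$ algorithm and the single-coverage problem has no $O(n^{D-1-\varepsilon})$ algorithm. In particular, for $q\ge2$ an optimal MCD subset in $\mathbb R^q$ cannot be found in time $O(n^{q(q+1)/2-1-\varepsilon})$.*

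**Remark 1:** Quadratic growth of the exponent needs less than Weak SETH. If CNF satisfiability has no $2^{sv}|\varphi|^{O(1)}$ algorithm for some $s>0$, then $a\ge sD$ in Theorem 1.

**Remark 2:** Under the assumptions of Corollary 1, a scheme that reaches any relative error $\delta$ for a single coverage in time $O(n^{a_1}\delta^{-a_2})$ must have $a_1+2a_2\ge D-1$.

**Remark 3:** Definition 1 of Agulló et al. centers the residuals even when no intercept is fitted, whereas their other formulations do not. The centered criterion lies between $\Phi^+(H)$ and $\Phi(H)$. The proof of Theorem 1 covers every criterion between these two.

## 4 Algorithm

An optimal subset is cut out by an inequality $u(z,\theta)\le1$, up to ties. This is the idea used by Bernholt and Fischer (2004) for the MCD. A standard sweep through the arrangement of the hypersurfaces $u(z_i,\cdot)=1$ evaluates all such subsets at logarithmic cost each.

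**Theorem 2.** *For data with $b$-bit integer entries, the all-coverage problem without intercept can be solved exactly with $O(n^D\log n)$ arithmetic operations on integers of $O(b+\log n)$ bits. With intercept the same holds with $D+q$ in place of $D$.*

For $D\ge3$ and under Weak SETH, the all-coverage problem without intercept therefore has exponent exactly $D$. Table 1 lists the bounds for some models with intercept.

Table 1: Exponents of $n$ for the single-coverage problem with intercept. The lower bounds assume Weak SETH.

| Dimensions | $p$ | $q$ | Size of a starting subset | Lower | Upper |
|---|---|---|---|---|---|
| Simulations of Agulló et al. | 2 | 3 | 6 | 11 | 15 |
| School data of Agulló et al. | 5 | 3 | 9 | 20 | 24 |
| MCD | 0 | 10 | 11 | 54 | 65 |

## 5 The datasets

Write $\theta_0=(0,I_q)$, and let $e_1,\dots,e_d$ be the unit vectors. The vectors $e_1+e_d,\dots,e_{d-1}+e_d,e_d$ form a basis of $\mathbb Z^d$. Let $w_1,\dots,w_{D'}$, where $D'=d(d+1)/2$, be these vectors together with the sums of two distinct ones. The last coordinate of each $w_j$ is 1 or 2. Expanding $z$ in the basis gives
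$$zz^t=\sum_{j=1}^{D'}c_j(z)\,w_jw_j^t, \tag{5.1}$$
where the $c_j$ are quadratic forms with integer coefficients. The matrices $w_jw_j^t$ are thus a basis of the symmetric matrices, so $c_j(w_l)$ is 1 for $j=l$ and 0 otherwise.

**Definition 2.** *Fix an integer $T\ge4$, and let $M,W$ be integers with $M^4\le W\le M^T$. A probe system consists of*

- *vectors $z_j=(x_j,y_j)$, $j=1,\dots,M$, with $|y_j|=1$ and $|x_j|\le M$, which include multiples of $w_1,\dots,w_{D'}$;*
- *nonempty target sets $A_j\subset[1-M^{-4},1+M^{-4}]$, each with at most $W$ elements.*

*Put $\Delta(\theta)=\max_j\operatorname{dist}(u(z_j,\theta),A_j)$. The system is feasible if $\Delta(\theta)\le1/W$ for some $\theta$ with $\|\theta-\theta_0\|\le M^{-4}$. It is blocked if $\Delta(\theta)>M/W$ for all $\theta$.*

The real numbers in a probe system are assumed to be given so that $O(\log W)$ digits can be computed in time $(\log W)^{O(1)}$.

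**Proposition 1.** *There are constants $c,C>0$, depending only on $p,q,T$, such that for large $M$ every probe system yields a dataset $Z$ and an integer $J_0$ with the following properties, where $\lambda=MW$.*

1. *If the system is feasible then $J^*\le J_0+CM/W$. If it is blocked then $J^*\ge J_0+cM^2/W$. In all cases $J^*\le CMW$.*
2. *The size $n$ of $Z$ is between $M^3W$ and $CM^3W$, and all points have length at most $CM$. For each $j\le D'$, some multiple of $w_j$ of length at least $c/M$ occurs at least $M^2W$ times.*
3. *The integer $J_0$, and $Z$ to $O(\log n)$ digits, can be computed in time $n(\log n)^{O(1)}$.*

Later $M$ will be a small power of $W$. So little more than $W$ observations test all $D$ parameters at resolution about $1/W$, which is what a sharp exponent requires.

The construction rests on the identity
$$E\exp\Big\{\tfrac12|Y|^2-\tfrac12(Y-\beta)^t\Gamma(Y-\beta)\Big\}=(\det\Gamma)^{-1/2},\qquad Y\sim N(0,I_q). \tag{5.2}$$
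A quadrature rule turns the left side into a finite sum of convex functions of residual distances. Observations placed along rays then cancel the determinant term in (2.3) almost exactly. What remains measures the distances to the targets.

## 6 The encoding

We store a truth assignment in the residues of $D$ of the numbers $u(w_j,\theta)$, suitably rescaled. By (5.1), a single probe congruent to different $w_j$ modulo different primes reads parts of all $D$ numbers at once. For wide clauses $\mathbb Z$ has too few small primes, so we work in a number field. We use four known results.

**(F1)** There are a constant $\rho\ge1$ and totally real fields $\mathbb Q=K_0\subset K_1\subset\cdots$ such that $K_i$ has degree $2^i$, has discriminant at most $\rho^{2^i}$, and 2 splits completely in it. Indeed, a real quadratic field in which 2 splits and sufficiently many primes ramify has an infinite, totally real, unramified pro-2 extension in which 2 splits completely. This is the Golod–Shafarevich theorem with prescribed splitting; see Tsfasman and Vlăduţ (2002).

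**(F2)** The covering radius of a lattice in $\mathbb R^k$, times the length of a shortest nonzero vector of the dual lattice, is at most $k/2$ (Banaszczyk 1993).

**(F3)** The points of a lattice of rank $k$ in an ellipsoid centered at the origin can be listed in time $2^{O(k)}$ per point, up to a polynomial in the input length (Dadush et al. 2011).

**(F4)** The ring of integers of a number field can be computed in polynomial time from an order and the factorization of its discriminant (Buchmann and Lenstra 1994).

Call a totally real field $K\subset\mathbb R$ of degree $k$ *admissible* if its discriminant is at most $\rho^k$ and 2 splits completely in it. Let $\mathcal O$ be its ring of integers, and let $\sigma$ run through its $k$ real embeddings. Put
$$\|\alpha\|_K^2=k^{-1}\sum_\sigma(\sigma\alpha)^2 .$$
For a fractional ideal $\mathfrak a$, let $[\mathfrak a]$ be the $k$th root of its norm.

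**Lemma 3.** *Let $K$ be admissible and $\mathfrak a$ a nonzero fractional ideal.*

1. *At most $(1+2X/[\mathfrak a])^k$ elements of $\mathfrak a$ have $\|\alpha\|_K\le X$. Every nonzero $\alpha\in\mathfrak a$ satisfies $|\alpha|\ge[\mathfrak a]^k/(2\|\alpha\|_K^{k-1})$.*
2. *For all real numbers $t_\sigma$ and positive weights $\pi_\sigma$ with product one, some $\alpha\in\mathfrak a$ satisfies*
$$k^{-1}\sum_\sigma\pi_\sigma^2(\sigma\alpha-t_\sigma)^2\le(\rho[\mathfrak a]/2)^2 .$$
*In particular, if $\mathfrak a\subset\mathcal O$, every class of $\mathcal O/\mathfrak a$ contains an element with $\|\alpha\|_K\le\rho[\mathfrak a]/2$.*

**Lemma 4.** *If $k$ is a power of two, an admissible field of degree $k$ can be found in time $2^{O(k)}$, together with an integral basis whose multiplication table has size polynomial in $k$.*

**Proposition 2.** *Fix a sufficiently small $\eta>0$, put $T=13+\lceil1/\eta\rceil$, and let $v$ be large. Let $k$ be the power of two with $\eta v\le k<2\eta v$, and put $e=\lceil v/k\rceil$. Consider a CNF formula with $v$ variables and at most $2^k$ nonempty clauses, each with at most $k/e$ literals.*

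*In time $2^{v/D+O(k)}$ one can construct $2^{O(k)}$ probe systems with $2^k\le M\le2^{O(k)}$ and $W\le2^{v/D+O(k)}$. If the formula is satisfiable, one of them is feasible. Otherwise all of them are blocked. The constants in $O(k)$ depend only on $p$ and $q$.*

## 7 Conclusions

Under Weak SETH and for $D\ge3$, every regression slope and every free entry of the error scatter matrix adds one to the worst-case exponent of exact MLTS computation, apart from at most one entry when a single $h$ is requested. For the all-coverage problem without intercept this accounts for the whole cost. A guarantee of optimality thus costs far more than trying all starting subsets once there are several responses. These are worst-case statements about the value of the criterion, and they do not bear on the statistical quality of concentration algorithms at typical data.

Our bounds leave two gaps. Without intercept, the single-coverage exponent is located only between $D-1$ and $D$. With intercept, the lower bound does not count the $q$ intercept parameters.

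## 8 Appendix

**Proof of Lemma 1.** We have
$$J(\theta)=\min_H\Big\{n-\#H+\sum_{i\in H}u(z_i,\theta)\Big\}+\lambda(\det\Gamma)^{-1/2}.$$
For fixed $H$ and $\Gamma$, least squares minimizes the inner sum. The minimum is $\operatorname{tr}(\Gamma S_H)$, where $S_H$ is the residual cross-product matrix and $\det S_H=\Phi(H)$.

Apply the arithmetic-geometric mean inequality to the $q$ eigenvalues of $\Gamma S_H$ and two copies of $\frac\lambda2(\det\Gamma)^{-1/2}$. This gives
$$\operatorname{tr}(\Gamma S_H)+\lambda(\det\Gamma)^{-1/2}\ge(q+2)(\lambda^2\Phi(H)/4)^{1/(q+2)}.$$
Equality holds at a suitable multiple of $S_H^{-1}$. If $S_H$ is singular, comparison with $S_H+\delta I$ for $\delta\downarrow0$ shows that the infimum is zero. □

**Proof of Lemma 2.** Let $\tilde J(\theta,\mu)$ be the criterion for $\tilde Z$ with intercept $\mu$. Since $\tilde J(\theta,0)=2J(\theta)$, it suffices to exclude $\tilde J(\theta,\mu)<2J^*$, so suppose that this inequality holds.

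In this proof lengths are measured in the norm $|r|^2=r^t\Gamma r$. Put $t=|\mu|$ and $\chi(s)=\min(s,1)$. Then $\lambda(\det\Gamma)^{-1/2}<J^*$ and $L\chi(t^2)<2J^*$. Hence $t\le1/44$ if $C_q$ is large.

Put $\tau=22t$. We claim that for every $r$, with $s=|r|^2$,
$$\chi(|r-\mu|^2)+\chi(|r+\mu|^2)\ge\chi(s)+\tfrac12\chi((1-\tau)s)+\tfrac12\chi((1+\tau)s). \tag{8.1}$$
The right side equals $2\chi(s)-\frac12(\tau s-|s-1|)_+$. If the lengths $|r\pm\mu|$ are both at most one or both at least one, the left side is at least $2\chi(s)$. Otherwise the smaller length is at least $1-2t$, so the left side is at least $2-4t$. In that case also $\big||r|-1\big|\le t$, whence $s\ge\frac12$ and $|s-1|\le3t$. The right side is then at most $2-\frac12(11t-3t)=2-4t$. This proves (8.1).

Sum (8.1) over the residuals of $Z$ and put $\theta^\pm=(\mathcal B,(1\pm\tau)\Gamma)$. We obtain
$$\tilde J(\theta,\mu)\ge J(\theta)+\tfrac12J(\theta^-)+\tfrac12J(\theta^+)+Lt^2-\frac{\lambda}{\sqrt{\det\Gamma}}\Big\{\frac{(1-\tau)^{-q/2}+(1+\tau)^{-q/2}}2-1\Big\}.$$
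For $C_q$ large the term in braces is at most $C_qt^2$. Thus $\tilde J(\theta,\mu)\ge2J^*+(L-C_qJ^*)t^2\ge2J^*$, a contradiction. □

**Proof of Theorem 1.** We use Propositions 1 and 2, which are proved below.

*Step 1: probe systems reduce to MLTS.* Given a probe system, take $Z$ and $J^*$ from Proposition 1. Form $\tilde Z$ as in Lemma 2 with $L=M^2W$, and let $n$ now denote the size of $\tilde Z$. For large $M$ we have $L\ge C_qJ^*$ and $2J^*<L/2$. Put $h_0=n-\lfloor L/2\rfloor$. Lemmas 1 and 2 give
$$2J^*=\min_{h_0\le h\le n}\big\{n-h+(q+2)(\lambda^2\Phi_h)^{1/(q+2)}\big\}, \tag{8.2}$$
where $\Phi_h$ refers to $\tilde Z$. The same formula holds with $\Phi_h^+$.

For a subset $H$ let $G_H=\sum_{i\in H}(1,z_i)(1,z_i)^t$. If $H$ omits fewer than $L$ points, it contains each of the repeated multiples of $w_1,\dots,w_{D'}$ in Proposition 1, with both signs. Hence the smallest eigenvalue of $G_H$ is at least $c'M^{-2}\ge1/n$.

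Move all coordinates by at most $n^{-8}$ to multiples of $n^{-8}$. This changes $G_H$ by $O(n^{-6})$. By (2.2), it changes $\Phi(H)$ and $\Phi^+(H)$ by factors $1+O(n^{-5})$. Now multiply the data by $n^8$, which multiplies both criteria by $n^{16q}$. The result is an integer dataset with entries at most $n^9$, in general position for $h_0$.

Approximations of its values $\Phi_h$, $h\ge h_0$, within a factor $1+n^{-2}$ determine (8.2) with error $O(MWn^{-2})=o(1/W)$. The same is true for $\Phi_h^+$ and, by monotonicity, for any criterion between the two. Comparing $J^*$ with $J_0+M^{3/2}/W$ then separates feasible from blocked systems. This takes one call to the all-coverage algorithm.

*Step 2: a prescribed coverage.* Let $h_0\le h\le n$. Since $h\ge(1-1/M)n$ and $\gamma<1$, for large $M$ there is an $n'\ge n$ with $n'=O(n)$ and $\lfloor\gamma n'+\gamma'\rfloor=h$. Add the outliers
$$(i,\dots,i^p,\;Ui^{p+1},\dots,Ui^{p+q}),\qquad i=1,\dots,n'-n,$$
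where $U$ is a positive integer. Consider an $h$-subset $H$ that contains an outlier.

- If $H$ has at least $d+1$ outliers, the Cauchy–Binet and Vandermonde formulas give $\det G_H\ge U^{2q}$.
- Otherwise $H$ omits fewer than $L$ original points. These contribute a matrix with smallest eigenvalue at least $1/(2n)$, so $\det G_H\ge(2n)^{-d}U^2$.

The enlarged data are therefore in general position for $h$. The Gram determinant of the vectors $(1,x_i)$ is at most $n^{O(1)}$, whatever $U$ is. Hence $\Phi(H)\ge\Phi^+(H)\ge U^2n^{-O(1)}$. Subsets without outliers have $\Phi(H)\le n^{O(1)}$. Taking for $U$ a sufficiently high power of $n$, depending only on $p$ and $q$, leaves $\Phi_h$ and $\Phi_h^+$ unchanged.

So at most $n$ calls to the single-coverage algorithm also suffice. Under either assumption, feasible and blocked systems are separated in time $(M^3W)^a(\log W)^{O(1)}$.

*Step 3: arbitrary formulas.* Fix a small $\eta$, and take $k$ and $e$ as in Proposition 2. Let $\varphi$ have $m$ clauses, after tautologies and repeated literals are removed. If $m>2^k$, exhaustive search takes time $|\varphi|^{O(1/\eta)}$.

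Otherwise we reduce the width as in Schuler (2005). Put $r=\lfloor k/e\rfloor$, which is at least $\eta^2v/2$ for large $v$. While some clause has more than $r$ literals, branch into two cases: shorten that clause to its first $r$ literals, or set those literals to false and simplify. The formula is satisfiable if and only if one of the branches is.

Along a path there are at most $m$ steps of the first kind and $v/r$ of the second. There are thus at most $(m+v+1)^{\lceil v/r\rceil}=|\varphi|^{O(1/\eta^2)}$ leaves. Discard those with an empty clause, and apply Proposition 2 and Steps 1 and 2 to the others. The total time is $2^{av/D+O(k)}|\varphi|^{O(1)}$. Since $k<2\eta v$ and the constant in $O(k)$ does not depend on $\eta$, the theorem follows. □

**Proof of Theorem 2.** Let $H$ be optimal for some $h\ge h_0$. Let $\theta$ consist of its least squares fit and $\Gamma=S_H^{-1}$, and write $u_i=u(z_i,\theta)$. Any set $H'$ of $h$ smallest $u_i$ is also optimal, because
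$$q\{\Phi(H')/\Phi(H)\}^{1/q}\le\operatorname{tr}(\Gamma S_{H'})\le\sum_{i\in H'}u_i\le\sum_{i\in H}u_i=q.$$

Take algebraically independent numbers $1\gg\epsilon_1\gg\dots\gg\epsilon_n>0$, and consider the polynomials $g_i=u(z_i,\cdot)-1-\epsilon_i$ on $\mathbb R^D$. The order of the ratios $u_i/(1+\epsilon_i)$ refines that of the $u_i$. The nonzero ratios are distinct, and by general position fewer than $h$ ratios vanish. After rescaling $\Gamma$, we therefore have $g_i<0$ on an optimal $h$-subset and $g_i>0$ off it. It suffices to list candidates that include all subsets defined by such sign patterns, each with its size and its matrix $\sum z_iz_i^t$, and to apply (2.2).

Let $V_I$ be the common zero set of the $g_i$, $i\in I$. The critical values of a polynomial map with rational coefficients lie in a hypersurface defined over $\mathbb Q$. Hence $V_I$ is a manifold of dimension $D-\#I$, and is empty for $\#I>D$.

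Given a sign pattern, choose among the points that satisfy its weak inequalities one whose set $I$ of vanishing $g_i$ is maximal. The points of $V_I$ with the same signs as this point form an open subset of $V_I$. By maximality this subset is also closed, so it contains a connected component. It is thus enough to take one point in each component of each $V_I$, to compute the size and matrix of $\{i:g_i<0\}$ there, and to add every subset of $I$.

Each $V_I$ has $O(1)$ components. For $\#I<D$, direct evaluation costs $O(n^D)$ in total. The points with $\#I=D$ lie on the $O(n^{D-1})$ curves $V_{I'}$ with $\#I'=D-1$. Split each curve into $O(1)$ points and arcs, each arc being parametrized by one coordinate. Sort the $O(n)$ points of an arc at which a further $g_i$ vanishes. Only one further $g_i$ vanishes at each, so the size and matrix are updated in $O(1)$ operations from one point to the next. This costs $O(n\log n)$ per curve.

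Every geometric test used is a first-order formula of bounded size in boundedly many data points and $\epsilon_i$. Quantifier elimination reduces it to signs of fixed polynomials (Basu et al. 2006). These signs are read off from the dominant monomial in the $\epsilon_i$, so the $\epsilon_i$ need never be specified (Edelsbrunner and Mücke 1990). With intercept, apply the same argument to the carriers $(1,x_i)$. □

**Proof of Proposition 1.** Constants depend only on $p,q,T$, and $M$ is large.

*Step 1: quadrature.* Let $\zeta_g\in\mathbb R^q$ and $\omega_g>0$ be the nodes and weights of the product Gauss–Hermite rule for $N(0,I_q)$ with $4T$ nodes per coordinate. The rule is exact for polynomials of degree below $8T$. Since $4T$ is even, $b_g=|\zeta_g|^2>0$.

A derivative of order $r$ of the integrand of (5.2), taken with respect to $(\Gamma,\beta)$ at $(I,0)$, is a polynomial of degree at most $2r$ in $Y$. So the rule reproduces all derivatives of order below $4T$. By Taylor's theorem, if $\|\Gamma-I\|+|\beta|\le\frac12$, then for every orthogonal matrix $O$
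$$\Big|\sum_g\omega_g\exp\Big\{\frac{b_g-(O\zeta_g-\beta)^t\Gamma(O\zeta_g-\beta)}2\Big\}-(\det\Gamma)^{-1/2}\Big|\le C(\|\Gamma-I\|+|\beta|)^{4T}. \tag{8.3}$$

For each probe choose an orthogonal $O_j$ with $O_j\zeta_1=|\zeta_1|y_j$. Put
$$z_{jg}=(|\zeta_1|x_j,\;O_j\zeta_g),\qquad \beta_j=|\zeta_1|\mathcal B^tx_j,\qquad u_{jg}=u(z_{jg},\theta).$$
Then $u_{jg}=(O_j\zeta_g-\beta_j)^t\Gamma(O_j\zeta_g-\beta_j)$ and $u_{j1}=b_1u(z_j,\theta)$.

*Step 2: the points on a ray.* Fix $j$ and $g$, and consider the concave function
$$f_g(u)=-W\omega_g\exp\{(b_g-u)/2\}.$$
Its tangent at $a$ is $\ell_a(u)=f_g'(a)u-\nu(a)$, where $\nu(a)=(a+2)f_g'(a)$. Near $b_g$, the derivative $\nu'(a)=af_g''(a)$ lies between $-CW$ and $-cW$.

Start with the set $b_1A_j$ if $g=1$, and with the grid $\{b_g+i/W: i\in\mathbb Z,\ |i|\le WM^{-2}\}$ otherwise. Move each element by at most $C/W$ to a point where $\nu$ is an integer. Call the resulting set $A_{jg}=\{a_0>\dots>a_r\}$. It lies within $2M^{-2}$ of $b_g$.

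Write $\nu_l=\nu(a_l)$ and $L=M^2W$, and put
$$s_0=\frac{f_g'(a_0)}{L+\nu_0},\qquad s_l=\frac{f_g'(a_l)-f_g'(a_{l-1})}{\nu_l-\nu_{l-1}}\quad(1\le l\le r).$$
Include in $Z$ exactly $L+\nu_0$ copies of $\sqrt{s_0}\,z_{jg}$, and $\nu_l-\nu_{l-1}$ copies of $\sqrt{s_l}\,z_{jg}$ for each $l\ge1$.

Cauchy's mean value theorem gives $1/a_{l-1}<s_l<1/a_l$, and clearly $s_0<1/a_0$. So the $s_l$ increase, and the points with distance below one form an initial segment. Their ray therefore contributes
$$\nu_r+\min\Big\{L,\ \min_{a\in A_{jg}}\ell_a(u_{jg})\Big\}$$
to the sum in (2.3). Let $J_0$ be the sum of the integers $\nu_r$ over all rays. Then
$$F(\theta):=J(\theta)-J_0=\sum_{j,g}\min\Big\{L,\min_{a\in A_{jg}}\ell_a(u_{jg})\Big\}+MW(\det\Gamma)^{-1/2}. \tag{8.4}$$

We have $0<\nu_l\le CW$ and $cM^{-2}\le s_l\le C$. This gives assertion 2 and $J^*\le J(\theta_0)\le CMW$. Assertion 3 holds because the integers $\nu_l$ may be chosen from approximate values, the $a_l$ are found by bisection, and $O_j$ may be taken as plus or minus a Householder reflection in a vector of length at least $|\zeta_1|$.

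*Step 3: localization.* Suppose that $F(\theta)\le1$. Every term in (8.4) is at least $-CW$, so none of the minima equals $L$. Put $\delta=M^{-2}$. For $a\in A_{jg}$ and $u\ge0$,
$$\ell_a(u)\ge\tfrac12W\omega_g\{(1-\delta)u-b_g-2\}-C\delta W.$$
The rule has mean zero and covariance $I$. Hence $\sum_g\omega_gu_{jg}=\operatorname{tr}\Gamma+\beta_j^t\Gamma\beta_j$ and $\sum_g\omega_gb_g=q$. Also $2(\det\Gamma)^{-1/2}\ge2-\log\det\Gamma$. With $\Gamma'=(1-\delta)\Gamma$ we obtain
$$1\ge F(\theta)\ge\frac{MW}2\big\{\operatorname{tr}\Gamma'-\log\det\Gamma'-q-C\delta\big\}+\frac W2\sum_j\beta_j^t\Gamma'\beta_j .$$
The quantity $\operatorname{tr}\Gamma'-\log\det\Gamma'-q$ is the sum of $t-1-\log t\ge0$ over the eigenvalues $t$ of $\Gamma'$. It follows that $\|\Gamma-I\|\le C\sqrt\delta$, and then that $\sum_j|\beta_j|^2\le CM\delta$. Thus
$$\|\Gamma-I\|+\max_j|\beta_j|\le CM^{-1/2}. \tag{8.5}$$

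*Step 4: the gap.* Suppose that (8.5) holds. Then each $u_{jg}$ is close to $b_g$, and no minimum in (8.4) equals $L$. The right side of (8.3) is at most $CM^{-2T}\le CW^{-2}$. Therefore
$$F(\theta)=\sum_{j,g}\min_{a\in A_{jg}}\{\ell_a(u_{jg})-f_g(u_{jg})\}+O(M/W).$$
Put $E(\theta)=\sum_{j,g}\operatorname{dist}(u_{jg},A_{jg})^2$. Since $cW\le-f_g''\le CW$ near $b_g$,
$$cWE(\theta)-CM/W\le F(\theta)\le CWE(\theta)+CM/W. \tag{8.6}$$

If the system is feasible, the witness $\theta$ has $\|\Gamma-I\|+|\beta_j|\le CM^{-3}$ for all $j$. So (8.5) holds and $|u_{jg}-b_g|\le CM^{-3}$. All distances in $E(\theta)$ are then at most $C/W$, which gives $F(\theta)\le CM/W$.

If the system is blocked, the terms with $g=1$ give $E(\theta)\ge cM^2/W^2$ for every $\theta$. Either $F(\theta)>1$, or Step 3 shows that (8.6) applies. In both cases $F(\theta)\ge c'M^2/W$. □

**Proof of Lemma 3.** A nonzero $\alpha\in\mathfrak a$ has $\prod_\sigma|\sigma\alpha|\ge[\mathfrak a]^k$. The arithmetic-geometric mean inequality gives $\|\alpha\|_K\ge[\mathfrak a]$, and the count follows by packing balls. For $k>1$, the same inequality bounds the product of the other $k-1$ conjugates by
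$$\{k\|\alpha\|_K^2/(k-1)\}^{(k-1)/2}\le2\|\alpha\|_K^{k-1}.$$
This proves part 1.

The dual of the lattice $\{(\pi_\sigma\,\sigma\alpha)_\sigma:\alpha\in\mathfrak a\}$ consists of the vectors $(\sigma\beta/\pi_\sigma)_\sigma$ with $\beta\in(\mathfrak a\mathfrak d)^{-1}$, where $\mathfrak d$ is the different. The coordinates of a nonzero dual vector have product at least $(\rho[\mathfrak a])^{-k}$ in absolute value. Its length is therefore at least $\sqrt k/(\rho[\mathfrak a])$, and part 2 follows from (F2). □

**Proof of Lemma 4.** Let $r=2^i$. The integers of $K_{i+1}$ form a lattice of covolume at most $\rho^r$ in $\mathbb R^{2r}$. Some translate of a cube of side $3\rho$ contains at least $(9\rho)^r$ of them. Taking differences, at least that many have all conjugates in $[-3\rho,3\rho]$. By Lemma 3, at most $(1+6\rho)^r$ of these lie in $K_i$.

Choose one, $\beta$, outside $K_i$, and let $\bar\beta$ be its conjugate over $K_i$. Then $K_{i+1}=K_i(\sqrt\alpha)$, where $\alpha=(\beta-\bar\beta)^2$ is a totally positive integer of $K_i$ with $\|\alpha\|_{K_i}\le36\rho^2$.

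Now start from $\mathbb Q$. For each field retained so far, list by (F3) the integers $\alpha$ with $\|\alpha\|_K\le36\rho^2$. Adjoin $\sqrt\alpha$ for each totally positive nonsquare among them, and retain the admissible extensions.

The order $\mathcal O[\sqrt\alpha]$ has discriminant $2^{O(k)}$, which can be factored by trial division, so (F4) gives the ring of integers. The prime 2 splits completely exactly when every basis element is idempotent modulo 2. An LLL reduction of the basis at each level keeps the multiplication table of polynomial size. The search reaches the fields of (F1), and it examines at most $\prod_{2^i<k}(1+72\rho^2)^{2^i}=2^{O(k)}$ fields per level. □

**Proof of Proposition 2.** Here constants depend only on $p$ and $q$, and $v$ is large in terms of $\eta$. Take $K$ from Lemma 4, and let $\mathfrak p_1,\dots,\mathfrak p_k$ be the primes above 2. Then $\mathcal O/\mathfrak p_i^e=\mathbb Z/2^e\mathbb Z$, whose elements we read as strings of $e$ bits.

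Add dummy variables and split the variables into $k$ groups of size $e$. Assign group $i$ to a block $j(i)\in\{1,\dots,D\}$, with at most $k/D+1$ groups per block. A tuple $(\alpha_1,\dots,\alpha_{D'})\in\mathcal O^{D'}$ *represents* the assignment in which group $i$ has the value $\alpha_{j(i)}\bmod\mathfrak p_i^e$. Put
$$R=2^{e/D},\qquad N=R^k\le2^{(v+k)/D}.$$
Note that $R$ is bounded in terms of $\eta$.

*Step 1: from an assignment to a parameter.* We have $u(z,\theta)=z^tQ(\theta)z$, where the symmetric matrix $Q(\theta)$ has $\Gamma$ and $-\mathcal B\Gamma$ among its blocks. So the derivative of $Q$ at $\theta_0$ is injective. By (5.1), we may number the $w_j$ so that $u(w_1,\cdot),\dots,u(w_D,\cdot)$ are local coordinates at $\theta_0$.

For a scale $S\ge2^k$, chosen below, put
$$t(z,\theta)=S\{u(z,\theta)-|y|^2\},\qquad t_j(\theta)=t(w_j,\theta).$$
Again by (5.1),
$$t(z,\theta)=\sum_{j=1}^{D'}c_j(z)\,t_j(\theta). \tag{8.7}$$

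Fix an assignment. For $j\le D$, the ideal $\mathfrak a=\prod_{j(i)=j}\mathfrak p_i^e$ has $[\mathfrak a]\le2R$. The Chinese remainder theorem and Lemma 3 give an $\alpha_j$ with the required residues and $\|\alpha_j\|_K\le\rho R$. In particular $|\alpha_j|\le\rho\sqrt kR$. By the inverse function theorem there is a $\theta$ with
$$t_j(\theta)=\alpha_j\quad(j\le D),\qquad \|\theta-\theta_0\|\le C\sqrt kR/S. \tag{8.8}$$

For $j>D$ we then have $|t_j(\theta)|\le C\sqrt kR$. Apply part 2 of Lemma 3 to $\mathcal O$. Use weight $R^{k-1}$ and target $t_j(\theta)$ at the identity embedding, and weight $1/R$ and target 0 at the others. This yields $\alpha_j\in\mathcal O$ with $\|\alpha_j\|_K\le CR$ and
$$|t_j(\theta)-\alpha_j|\le\rho\sqrt kR/N\qquad(j>D). \tag{8.9}$$
Thus, for a constant $C_1$ independent of $S$, every assignment is represented by a tuple that satisfies (8.8) and (8.9) and has entries in
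$$\Lambda=\{\alpha\in\mathcal O:\|\alpha\|_K\le C_1R\}.$$

*Step 2: a vector for each clause.* A clause meets at most $k/e$ groups, so the product of the corresponding ideals $\mathfrak p_i^e$ has norm at most $2^k$. Hence there is a $z=(x,y)\in\mathcal O^d$, with all coordinates of $K$-norm at most $\rho$, such that
$$z\equiv w_{j(i)}\pmod{\mathfrak p_i^e}\quad\text{for every group $i$ that the clause meets.}$$
Since $e\ge2$, the last coordinate of $z$ is nonzero, and Lemma 3 gives $|y|\ge2^{-O(k)}$.

The integer $\kappa=z^tz$ is totally positive, and its conjugates have mean at most $d\rho^2$. Therefore $[\kappa^{-1}\mathcal O]\ge1/(d\rho^2)$. Moreover $|\sigma c_j(z)|\le C\,\sigma\kappa$ for all $\sigma$. So there is a constant $C_2$ such that, for every tuple with entries in $\Lambda$,
$$\alpha_z:=\sum_jc_j(z)\alpha_j\in\Lambda_z:=\{\alpha\in\mathcal O:\|\alpha/\kappa\|_K\le C_2R\}.$$
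The $c_j$ have integer coefficients, so
$$\alpha_z\equiv\alpha_{j(i)}\pmod{\mathfrak p_i^e}\quad\text{for every group $i$ that the clause meets.} \tag{8.10}$$

Let $\Lambda_z'$ consist of the elements of $\Lambda_z$ whose residues at these groups satisfy the clause. By (8.10), $\alpha_z\in\Lambda'_z$ if and only if the represented assignment satisfies the clause. In particular $\Lambda_z'$ is nonempty. Lemma 3, applied to $\kappa^{-1}\mathcal O$, shows that $\Lambda_z$ has at most $2^{O(k)}N$ elements, and that as real numbers they are at least $2^{-O(k)}/N$ apart.

To the clause vectors we add the vectors $z=w_j$, $j\le D'$, with $\Lambda_z=\Lambda_z'=\Lambda$ and $\alpha_z=\alpha_j$. The same bounds hold for them.

*Step 3: the probe systems.* Choose $M=2^{C_3k}$, with $C_3$ a large integer, so that for all these vectors:

- their number and the quantities $|x|/|y|$, $|y|^2$, $|y|^{-2}$, $\sum_j|c_j(z)|$ and $\rho\sqrt kR$ are at most $M$;
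- $\Lambda_z\subset[-M,M]$ and $\#\Lambda_z\le MN$;
- distinct elements of $\Lambda_z$ differ by at least $1/(MN)$.

For small $\eta$ we have $M\le N\le M^e$. Put $S=M^7$ and $W=\lceil M^{12}N\rceil$, so that $M^4\le W\le M^T$.

Consider all vectors $\xi\in W^{-1}\mathbb Z^{D'}$ with $\xi_j=0$ for $j\le D$ and $|\xi_j|\le M/N$ for $j>D$. There are $M^{O(1)}$ of them. For each $\xi$ take the probes $z/|y|$ with the targets
$$A_z=\Big\{1+\frac{\alpha+\sum_jc_j(z)\xi_j}{S|y|^2}:\ \alpha\in\Lambda_z'\Big\},$$
repeating a probe and its target until there are $M$. The targets lie within $2M^2/S\le M^{-4}$ of one, so this is a probe system. By (F3), the vectors $z$ and the sets $\Lambda'_z$ are found in time $2^{O(k)}N$. Note that
$$u(z/|y|,\theta)=1+\frac{t(z,\theta)}{S|y|^2}.$$

*Step 4: correctness.* Suppose that the formula is satisfiable. Take the tuple and the $\theta$ of Step 1 for a satisfying assignment. By (8.9), some $\xi$ has $|t_j(\theta)-\alpha_j-\xi_j|\le1/W$ for all $j$. Every $\alpha_z$ lies in $\Lambda_z'$, so (8.7) gives $\Delta(\theta)\le M^2/(SW)\le1/W$. By (8.8), $\|\theta-\theta_0\|\le M^{-4}$. This system is feasible.

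Conversely, suppose that $\Delta(\theta)\le M/W$ for some $\xi$ and some $\theta$. Then for every $z$ there is an $\alpha'_z\in\Lambda_z'$ with
$$\Big|t(z,\theta)-\sum_jc_j(z)\xi_j-\alpha'_z\Big|\le\frac{SM^2}{W}\le\frac1{M^3N}.$$
Let $\alpha_j\in\Lambda$ be the element obtained for the added vector $w_j$. For a clause vector $z$, equation (8.7) gives
$$|\alpha_z-\alpha_z'|\le\frac{M+1}{M^3N}<\frac1{MN}.$$
Both numbers belong to $\Lambda_z$, so they are equal. Hence $\alpha_z\in\Lambda_z'$ for every clause, and the tuple represents a satisfying assignment. For an unsatisfiable formula all systems are therefore blocked. □
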